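# Optimal confidence bands for the distribution function of a finite population with heteroscedastic measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each unit of a finite population is measured once, with independent normal errors whose variances are known but unequal. We assume nothing about the true values, which may be related in any way to one another and to the variances. We construct a simultaneous confidence band for their distribution function, valid at every sample size, and prove three optimality results. First, if the ratio of the variances is at most polynomial in $n$, then at every population the band matches any valid confidence bound computed from a polylogarithmically smaller sample with slightly larger errors, up to a term of nearly root-$n$ order. Second, for every list of variances, the band attains the minimax trade-off between horizontal and vertical width up to constants, down to vertical widths of order $1/n$. One explicit equation gives this trade-off. Third, suppose that the pairs $(X,\sigma)$ are drawn at random, with $\sigma$ bounded away from zero and infinity, and with conditional densities that are bounded, equicontinuous at $t$ and heavier-tailed than every normal density. Then the half-width at $t$ is asymptotically $\pi f(t)E(\sigma\mid X=t)/\sqrt{\log n}$, and no valid band has a smaller constant.

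**Keywords:** Finite population; Measurement errors; Heteroscedasticity; Deconvolution; SIMEX; Confidence bands; Minimax risk

## 1. Introduction

In many studies the quantity of interest is the distribution of a fixed collection of values, each measured with its own precision. A pressure map records one intensity per sensor. An environmental survey reports one concentration per lake. A database of experiments lists one estimated effect and one standard error per experiment. Such values need not resemble independent draws from a smooth density. Neighbouring sensors are alike, many effects are exactly zero, and the size of an effect is often related to its standard error (Chen, 2022). In this paper we determine how narrow a confidence band for their distribution function can be when nothing is assumed about them.

Stefanski and Bay (1996) estimated a finite population distribution function by simulation extrapolation (SIMEX; Cook and Stefanski, 1994). Wang, Fan and Wang (2010) extended that estimator to heteroscedastic normal errors and compared it with a Fourier-type estimator. They proposed pointwise bands of width $O(n^{-1/2})$ under the assumption that the extrapolant is exact, and left bands for the Fourier-type method as an open problem. They also asked about the effect of replacing the variances by their average. More recently, Li et al. (2026) applied SIMEX to the quantiles of a collection of effect sizes.

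Most of the theory concerns independent draws from one smooth distribution. Hall and Lahiri (2008) and Dattner et al. (2011) obtained rates for the distribution function under a common error law. Bissantz et al. (2007) and Kato and Sasaki (2018) gave asymptotic bands for the density. Delaigle and Meister (2008) handled unequal errors by giving more weight to precise observations, which requires the precise and imprecise units to have the same distribution. Jochmans and Weidner (2024) allowed the variances to depend on the true values, in a setting where the variances tend to zero.

The methods closest to ours are those of Brennan et al. (2020) and Ignatiadis and Wager (2022). They optimize a functional over all mixing distributions that fit the data, and we use the same idea. For equal variances, Rigollet and Weed (2019) found the minimax Wasserstein rate for a bounded finite population. Carpentier and Verzelen (2019) found the separation rates for counting nonzero normal means, which have the same form as the equal-variance case of Theorem 2 below. To our knowledge, neither the optimal band for an arbitrary list of variances nor an exact constant for its width has been obtained.

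The difficulty is that an unrestricted population does not let us borrow information about a noisy unit from a precise one. We build one band, with no bandwidth or extrapolant, that handles all precisions at once. In section 2 we define it and state the three optimality theorems. In section 3 we work out examples and quantify what is gained by assuming that the values are independent of the variances. Section 4 is a discussion, and the proofs are in the Appendix.

## 2. Estimation methods

We observe

$$Y_j=x_j+\sigma_jZ_j,\qquad j=1,\dots,n,\quad n\ge3, \tag{1}$$

where $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^n$ is unknown and the $Z_j$ are independent standard normal variables. The $\sigma_j$ are known, and the units are ordered so that $\sigma_1\ge\dots\ge\sigma_n>0$. The target is

$$F_{\mathbf x}(t)=\frac1n\sum_{j=1}^n 1\{x_j\le t\}.$$

Fix $\alpha\in(0,1/4]$. A possibly randomized statistic $U$ is a *valid upper bound* at $t$ if $P_{\mathbf x}\{F_{\mathbf x}(t)\le U\}\ge1-\alpha$ for every $\mathbf x\in\mathbb R^n$. Valid lower bounds are defined in the same way. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$. We write $\varphi_s$ for the $N(0,s^2)$ density.

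### 2.1. The band

A *block* is a set $B=\{j_1,\dots,j_2\}$ of consecutive indices. Put $s_B=\sigma_{j_1}$ and $G_B=\sum_{j\in B}\delta_{x_j}$. For an interval $I$, let

$$S_B(I)=\sum_{j\in B}P\big\{Y_j+(s_B^2-\sigma_j^2)^{1/2}Z\in I\mid Y_j\big\},$$

where $Z$ is an independent standard normal variable. This is the simulation step of SIMEX in the closed form of Wang, Fan and Wang (2010), except that each unit has its own inflation factor. The factors equalize the variances, so that $ES_B(I)=(G_B*\varphi_{s_B})(I)$.

Let $\kappa_B=2+\{\log(8j_2^5/\alpha)\}^{1/2}$. Let $\mathcal G_B$ be the set of positive measures $G$ of mass $|B|$ such that

$$\Big|\sqrt{S_B(I)}-\sqrt{(G*\varphi_{s_B})(I)}\Big|\le\kappa_B\quad\text{for every interval }I. \tag{2}$$

Let $u_B(t)$ and $l_B(t)$ be the supremum and the infimum of $G(-\infty,t]$ over $\mathcal G_B$. If $\mathcal G_B$ is empty, set them equal to $|B|$ and $0$. Since (2) amounts to linear inequalities in $G$, both are values of linear programs over measures.

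The most precise units can instead be counted directly. For $0\le i<n$ and $r>0$, put

$$p_i(r)=\sum_{j>i}P(\sigma_j|Z|>r),\qquad q=\lceil p_i(r)\rceil,\qquad R_i(r)=\Big[\sqrt q+\big\{\log\big(8(i+1)^2q^2/\alpha\big)\big\}^{1/2}\Big]^2,$$

and

$$u_i^*(t)=\inf_{r>0}\big[\#\{j>i:Y_j\le t+r\}+R_i(r)\big],\qquad l_i^*(t)=\sup_{r>0}\big[\#\{j>i:Y_j\le t-r\}-R_i(r)\big].$$

Set $u_n^*=l_n^*=0$. The band is

$$\overline F(t)=\frac1n\min\Big\{\sum_Bu_B(t)+u_i^*(t)\Big\},\qquad \underline F(t)=\frac1n\max\Big\{\sum_Bl_B(t)+l_i^*(t)\Big\}, \tag{3}$$

where the extrema are over $0\le i\le n$ and all partitions of $\{1,\dots,i\}$ into blocks.

Let $\mathcal E$ be the event that $G_B\in\mathcal G_B$ for every block and that $\#\{j>i:|Y_j-x_j|>r\}\le R_i(r)$ for all $i<n$ and $r>0$.

**Proposition 1.** *For all $\mathbf x$ and $\sigma_1,\dots,\sigma_n$, we have $P_{\mathbf x}(\mathcal E)\ge1-\alpha$. On $\mathcal E$, $\underline F(t)\le F_{\mathbf x}(t)\le\overline F(t)$ for all $t$.*

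### 2.2. Optimality at a given population

A band that is optimal in the worst case could still be too wide for a particular population. We therefore compare (3) with a competitor that may be designed for the true population, subject only to being valid.

Fix a partition $B_1,\dots,B_M$ of $\{1,\dots,n\}$ into blocks, of sizes $n_1,\dots,n_M$. In the *comparison experiment*, $m_h$ values are drawn independently from an unknown distribution $P_h$, for $h=1,\dots,M$. They are observed with independent normal errors of variance $(1+1/\log n)s_{B_h}^2$. For each $t$, let $U(t)$ be any upper confidence bound for $\sum_h(n_h/n)P_h(-\infty,t]$ that has level $1-\alpha$ for all $P_1,\dots,P_M$. Let $\operatorname{med}_{\mathbf x}U(t)$ be a median of $U(t)$ when $P_h=G_{B_h}/n_h$ for all $h$, in which case the target is $F_{\mathbf x}(t)$.

**Theorem 1.** *There are $c,C$ such that, for every $\mathbf x$, every list of variances, every partition and every competitor with $m_h\le c\,n_h/(M\log^7n)$ for all $h$, we have on $\mathcal E$*

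$$\overline F(t)\le\operatorname{med}_{\mathbf x}U(t)+C\sqrt{\frac{M\log n}{n}}\qquad\text{for all }t.$$

*The corresponding inequality holds for $\underline F$ and lower bounds.*

**Remark 1.** If $\sigma_1/\sigma_n$ is at most a fixed power of $n$, we can take $M=O(\log^2n)$ blocks within which the standard deviations differ by a factor of at most $1+1/\log n$. The competitor then has the same variances up to a factor $1+O(1/\log n)$, and the same sample size up to a power of $\log n$. No bound on the range of $\mathbf x$ is needed. The competitor receives draws from the population so that it cannot compare each $Y_j$ with its own $x_j$.

### 2.3. The width for an arbitrary list of variances

Since $F_{\mathbf x}$ may have large jumps, a uniform bound on the width must allow a horizontal error as well as a vertical one. For $r>0$, let $K(r)$ be the solution $k>0$ of

$$k=\sum_{j=1}^n\exp\Big\{-\frac{r^2}{\sigma_j^2}-\frac r{\sigma_j}\sqrt{\log(1+k)}\Big\}. \tag{4}$$

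The solution exists and is unique, because the right side is positive and decreasing in $k$.

**Theorem 2.** *There are $c,C$ such that the following holds for every $n\ge3$ and every list of variances.*

*(a) For every $\mathbf x$, on $\mathcal E$, simultaneously for all $t$ and all $r$ with $K(r)\ge1$,*

$$F_{\mathbf x}(t-50r)-C\frac{K(r)}n\le\underline F(t)\le\overline F(t)\le F_{\mathbf x}(t+50r)+C\frac{K(r)}n.$$

*(b) If $K(r)\ge1$ and $U$ is any valid upper bound at $t$, there is an $\mathbf x$ for which*

$$P_{\mathbf x}\Big\{U\ge F_{\mathbf x}(t+cr)+c\frac{K(r)}n\Big\}\ge\frac12 .$$

*The corresponding statement holds for lower bounds.*

**Remark 2.** Thus $K(r)$ is the number of units whose position relative to a threshold cannot be accounted for at resolution $r$. The first term in the exponent of (4) is the normal tail that governs naive counting. The second is the gain from deconvolution. It involves the unknown $k$ itself, in place of the sample size.

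### 2.4. The exact width

We now let the population be random. Suppose that $(X_j,\sigma_j)$ are independent copies of $(X,\sigma)$, independent of the $Z_j$. Let $\sigma$ have law $Q$ on $[\sigma_-,\sigma_+]\subset(0,\infty)$, and let $X$ have conditional density $p(x\mid s)$ given $\sigma=s$ and marginal density $f$. Fix $t$ and consider the following conditions.

1. The function $p$ is bounded, and $p(x\mid s)\to p(t\mid s)$ as $x\to t$, uniformly in $s$.
2. For every $W>0$ there is $c_W>0$ such that $p(x\mid s)\ge c_We^{-x^2/(2W^2)}$ for all $x$ and $s$.

Both hold, for example, if $X$ is a bounded function of $\sigma$ plus an independent logistic, Laplace or Student variable. Put

$$\omega(t)=\pi\int s\,p(t\mid s)\,dQ(s)=\pi f(t)\,E(\sigma\mid X=t).$$

**Theorem 3.** *Let $\varepsilon>0$ and $n\to\infty$.*

*(a) Under Condition 1, with probability tending to one,*

$$\max\big\{\overline F(t)-F_{\mathbf X}(t),\;F_{\mathbf X}(t)-\underline F(t)\big\}\le\frac{\omega(t)+\varepsilon}{\sqrt{\log n}}.$$

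*(b) Under Conditions 1 and 2, if $U_n$ is a valid upper bound at $t$ for each list of variances, then*

$$\liminf_{n\to\infty}P\Big\{U_n-F_{\mathbf X}(t)\ge\frac{\omega(t)-\varepsilon}{\sqrt{\log n}}\Big\}\ge1-\alpha .$$

*The corresponding statement holds for lower bounds.*

**Remark 3.** Part (b) holds at every distribution satisfying the conditions, however smooth it is, and it requires only pointwise coverage. In particular, bands of width $O(n^{-1/2})$ cannot be valid over all populations. They need an additional assumption, such as the exact extrapolant of Wang, Fan and Wang (2010).

## 3. Examples

### 3.1. Comparable variances and two groups

Suppose that all $\sigma_j$ lie within a fixed factor of a number $s$, as in the simulations and the pressure data of Wang, Fan and Wang (2010). Solving (4) shows that, for $1\le k\le n/2$, we have $K(r)=k$ at

$$r\asymp s\,\frac{\log(n/k)}{\sqrt{\log n}}. \tag{5}$$

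The resolution improves from $s\sqrt{\log n}$ when $k$ is bounded to $s/\sqrt{\log n}$ when $k$ is proportional to $n$.

Next suppose that $m$ units have standard deviation $s$ and let the other variances tend to zero. Then (5) holds with $m$ in place of $n$, however many precise units there are. Using the average variance $ms^2/n$ in (5) would suggest a resolution that is too fine by a power of $n$ when $m=\sqrt n$. Even for comparable variances, Theorem 3 shows that the relevant average is that of the standard deviations among the units near $t$.

### 3.2. Values independent of the variances

Narrower bounds are possible if coverage is required only when the precise units are representative of the rest.

**Proposition 2.** *Assume Conditions 1 and 2 with $p(x\mid s)=f(x)$, and let $\sigma_-$ be the smallest point of the support of $Q$. Consider upper bounds for $F(t)=P(X\le t)$ that are required to have level $1-\alpha$ only when the $X_j$ are independent, identically distributed and independent of the $\sigma_j$. Every such bound satisfies the conclusion of Theorem 3(b) with $\pi f(t)\sigma_-$ in place of $\omega(t)$. For each $\varepsilon>0$, one of them exceeds $F(t)$ by at most $\{\pi f(t)\sigma_-+\varepsilon\}/\sqrt{\log n}$ with probability tending to one.*

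Protection against arbitrary dependence therefore widens the band by the factor $E\sigma/\sigma_-$. For $\sigma\sim U(0.4,0.6)$ this factor is $1.25$.

## 4. Discussion

We constructed a band for a finite population distribution function that needs no assumption on the population. We showed that it is nearly optimal at each population, that it is minimax up to constants for each list of variances, and that its constant is exact under Conditions 1 and 2. Two such bands can be combined by Bonferroni's inequality to compare populations before and after a treatment, whatever the dependence between the two sets of measurements.

The results require independent normal errors with known variances. The constants in Theorems 1 and 2 and the thresholds in (2) have not been optimized, and we have not studied the band numerically. For populations with normal or lighter tails, Theorems 1, 2 and 3(a) still apply, but we do not know the exact constant.

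## Appendix

Write $\Lambda=\log n$, and let $\Phi$ be the standard normal distribution function. For nonnegative functions put $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For probability densities, the total variation distance is at most $H$, and $H^2$ is subadditive over products and at most the $\chi^2$ divergence. By the Cauchy–Schwarz inequality, $H^2$ is also subadditive over sums and integrals of nonnegative functions. We give the arguments for upper bounds and indicate any change needed for lower bounds.

### Proof of Proposition 1

Let $S$ be a sum of independent variables in $[0,1]$ with mean $\mu$. The Chernoff bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give

$$P\{\pm(\sqrt S-\sqrt\mu)>\lambda\}\le e^{-\lambda^2}. \tag{6}$$

Fix $B$ and divide the line into $|B|$ cells, each of mass one under $\mu_B=G_B*\varphi_{s_B}$. At most $j_2^2$ intervals are unions of cells. Apply (6) to each with $\lambda=\kappa_B-2$. The probability of any failure is at most $\alpha/(4j_2^3)$. Every interval lies between two unions of cells whose $\mu_B$-masses are within $2$ of its own. Hence, in the absence of a failure, (2) holds for $G_B$. There are $j_2$ blocks ending at $j_2$, so the total failure probability is at most $\alpha\pi^2/24$.

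For $i<n$ and an integer $q\ge1$, let $r_{i,q}$ be the smallest $r\ge0$ with $p_i(r)\le q$. Apply (6) to $\#\{j>i:|Y_j-x_j|>r_{i,q}\}$ with $\lambda^2=\log\{8(i+1)^2q^2/\alpha\}$. The failure probabilities sum to at most $\alpha(\pi^2/6)^2/8$. Monotonicity of the count in $r$ extends the bound to all $r$.

The two totals add to less than $\alpha$. On $\mathcal E$, each term in (3) bounds the corresponding count of true values, which proves coverage. ∎

### Two lemmas

The first lemma shows that members of $\mathcal G_B$ nearly agree on functions without high frequencies.

**Lemma 1.** *Let $v$ be a smooth function such that $v'$ is integrable and its Fourier transform is supported in $[-T,T]$. For $G,G'\in\mathcal G_B$,*

$$\Big|\int v\,d(G'-G)\Big|\le C\kappa_B\sqrt{|B|}\;\|v'\|_1\exp\{(s_BT+2)^2/2\}.$$

*Proof.* Rescale so that $s_B=1$, and put $D(x)=(G'-G)(-\infty,x]$. By (2), $\|D*\varphi_1\|_\infty\le4\kappa_B\sqrt{|B|}$.

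Let $V$ have Fourier transform $\hat V(\xi)=e^{\xi^2/2}\zeta(\xi)$, where $\zeta$ equals one on $[-T,T]$, vanishes outside $[-T-1,T+1]$ and is linear in between. Then

$$\|V\|_1\le C(\|\hat V\|_2+\|\hat V'\|_2)\le Ce^{(T+2)^2/2},$$

and $v'=v'*V*\varphi_1$. Since $G$ and $G'$ have equal mass,

$$\int v\,d(G'-G)=-\int v'D=-\int(v'*V)(D*\varphi_1).$$

The bound follows. ∎

The second lemma replaces a distribution that fits on all intervals by one that is close in Hellinger distance and has nearly the same value at $t$.

**Lemma 2.** *Let $P,P'$ be probability measures, $s>0$ and $\delta\ge n^{-1/2}$. Suppose that*

$$\Big|\sqrt{(P*\varphi_s)(I)}-\sqrt{(P'*\varphi_s)(I)}\Big|\le\delta$$

*for all intervals $I$. Put $\tilde s^2=(1+1/\Lambda)s^2$. For every $t$ there is a probability measure $P''$ with*

$$|P''(-\infty,t]-P'(-\infty,t]|\le8\delta,\qquad H^2(P''*\varphi_{\tilde s},P*\varphi_{\tilde s})\le C\Lambda^{11/2}\delta^2 .$$

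*Proof.* Take $s=1$ and $t=0$. If $\delta>1/8$ we may choose $P''=P$, so assume $\delta\le1/8$. Let $p=P*\varphi_1$, $p'=P'*\varphi_1$ and $g=(p+p')/2$.

*Step 1: a local Hellinger bound.* We show that every interval $J$ of length $h=\Lambda^{-1/2}$ satisfies

$$\int_J(\sqrt p-\sqrt{p'})^2\le C\Lambda^4\delta^2. \tag{7}$$

Let $g^*=\max_Jg$. If $g^*\le1/n$, the integral is at most $2/n\le2\delta^2$. Assume therefore that $g^*>1/n$.

The derivative of $\log g$ at $y$ is the posterior mean of $x-y$ under the prior $(P+P')/2$. The posterior mean of $e^{(x-y)^2/2}$ is $1/\{\sqrt{2\pi}g(y)\}$. Jensen's inequality thus gives $|(\log g)'|\le\{2\log(1/g)\}^{1/2}$, as in Jiang and Zhang (2009). So $\{\log(1/g)\}^{1/2}$ has Lipschitz constant $2^{-1/2}$, and it follows that $g\ge e^{-2}g^*$ on $J$.

Let $y_0$ be the midpoint of $J$ and put $D(y)=\int_{y_0}^y(p-p')$. The hypothesis gives $|D|\le2\delta\sqrt{hg^*}$ on $J$. The function $p-p'$ is entire and is bounded by an absolute constant on $|z-y_0|\le2$. Hence the Taylor polynomial of $D$ at $y_0$ of degree $d=\lceil2\Lambda\rceil$ approximates $D$, and its derivative approximates $D'$, to within $Cn^{-2}$ on $J$.

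By Markov's inequality, the derivative of a polynomial of degree $d$ on $J$ is at most $2d^2/h$ times its maximum modulus. Since $\delta\sqrt{hg^*}\ge n^{-2}$, we obtain

$$|p-p'|\le C\Lambda^2\delta\sqrt{g^*/h}\quad\text{on }J.$$

Now $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(2g)$ gives (7). In particular, the integral over any unit interval is at most $C\Lambda^{9/2}\delta^2$.

*Step 2: localization.* Put $w^2=\Lambda+1$, $A=w\sqrt{2\Lambda}$ and

$$\chi(x)=\int_{-A}^A\varphi_w(x-a)\,da,\qquad \tilde P=(1-\chi)P+\chi P'.$$

Completing the square gives

$$\varphi_w(x-a)\varphi_{\tilde s}(y-x)=\varphi_\tau(y-a)\varphi_1(z-x),\qquad \tau^2=\frac{(\Lambda+1)^2}\Lambda,\quad z=a+\frac{\Lambda(y-a)}{\Lambda+1}.$$

So the convolutions of $\varphi_w(\cdot-a)P$ and $\varphi_w(\cdot-a)P'$ with $\varphi_{\tilde s}$ are $\varphi_\tau(y-a)p(z)$ and $\varphi_\tau(y-a)p'(z)$. Their squared Hellinger distance is the mean of $(\sqrt p-\sqrt{p'})^2$ under $N(a,\Lambda)$. By Step 1 this is at most $C\Lambda^{9/2}\delta^2$. Integrating over $|a|\le A\le C\Lambda$ and adding the common part $(1-\chi)P$, we get

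$$H^2(\tilde P*\varphi_{\tilde s},P*\varphi_{\tilde s})\le C\Lambda^{11/2}\delta^2.$$

The distribution functions of $p$ and $p'$ differ by at most $2\delta$. Since $w>1$, it follows that

$$\Big|\int\Phi\{(a-x)/w\}\,d(P'-P)(x)\Big|\le2\delta\quad\text{for all }a.$$

The function $\chi$ is a difference of two such integrands, so $|\tilde P(\mathbb R)-1|\le4\delta$. Moreover, $1\{x\le0\}(1-\chi(x))$ differs from $\Phi\{(-A-x)/w\}$ by at most $\Phi(-A/w)\le1/n$. Hence

$$|\tilde P(-\infty,0]-P'(-\infty,0]|\le2\delta+2/n\le4\delta.$$

Let $P''=\tilde P/\tilde P(\mathbb R)$. Normalizing changes the distribution function and the Hellinger distance by at most $4\delta$ each. ∎

### Proof of Theorem 1

The last step is the two-point argument behind the Hellinger modulus of Donoho and Liu (1991). Fix $t$ and an outcome in $\mathcal E$, and choose any $G_h'\in\mathcal G_{B_h}$. Lemma 2 applies to $P=G_{B_h}/n_h$ and $P'=G_h'/n_h$, with $\delta_h=2\kappa_{B_h}/\sqrt{n_h}$. Call the resulting measures $P_h''$.

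Since $\kappa_{B_h}^2\le C\Lambda$, the laws of the comparison experiment under $(G_{B_h}/n_h)_h$ and $(P_h'')_h$ have squared Hellinger distance at most

$$\sum_hCm_h\Lambda^{13/2}/n_h\le1/25,$$

provided that $c$ is small enough. The competitor is valid under $(P''_h)_h$. Under $(G_{B_h}/n_h)_h$ it is therefore at least $\sum_h(n_h/n)P_h''(-\infty,t]$ with probability at least $1-\alpha-1/5>1/2$. Consequently,

$$\operatorname{med}_{\mathbf x}U(t)\ge\frac1n\sum_hG_h'(-\infty,t]-\frac8n\sum_hn_h\delta_h .$$

The last term is at most $C\sqrt{M\Lambda/n}$, since $\sum_h\sqrt{n_h}\le\sqrt{Mn}$. Take the supremum over the $G'_h$ and use (3) with $i=n$. ∎

### Proof of Theorem 2

Put

$$k=K(r),\qquad \ell=\log(1+k),\qquad a_j=r/\sigma_j,\qquad \theta_j=\exp(-a_j^2-a_j\sqrt\ell).$$

Then $\sum_j\theta_j=k$, $\ell\ge\log2$, and $a_j$ is nondecreasing in $j$.

**Part (a).** Work on $\mathcal E$ and let $\rho=25r$. Divide the indices into three consecutive sets:

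$$J_1=\{j:a_j\le\ell^{-1/2}\},\qquad J_2=\{j:\ell^{-1/2}<a_j\le\sqrt\ell/10\},$$

and the remaining indices $J_3$. On $J_1$ we have $\theta_j\ge e^{-3}$, and on $J_2$ we have $\theta_j\ge(1+k)^{-1/9}$. Thus $|J_1|\le e^3k$ and $i=|J_1|+|J_2|\le Ck^{10/9}$. We use this $i$ in (3).

Treated as one block, $J_1$ contributes at most $e^3k$.

Divide $J_2$ into at most $C\ell$ blocks, on each of which $s_B\le2\sigma_j$. For such a block let $T=\sqrt\ell/(4s_B)$ and $d=\max\{1,\lfloor\rho T/(2e)\rfloor\}$. Let $\xi$ have density proportional to $(\sin u/u)^{2d}$, where $u=Tx/(2d)$. The Fourier transform of this density is supported in $[-T,T]$. We have

$$\int(\sin u/u)^{2d}du\ge cd^{-1/2},\qquad \int_{|u|>e}u^{-2d}du\le Ce^{-2d}/d .$$

These give $\epsilon:=P(|\xi|>\rho)\le Ce^{-\rho T/e}$ when $\rho T\ge2e$, and this bound is trivial otherwise. For $j\in B$,

$$\frac{\rho T}e\ge\frac{25}{8e}a_j\sqrt\ell\ge1.1\,a_j\sqrt\ell\ge a_j^2+a_j\sqrt\ell ,$$

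so $\epsilon\le C\theta_j$. The function $v(x)=P(\xi\ge x-t-\rho)$ satisfies $\|v'\|_1=1$ and

$$1\{x\le t\}-\epsilon\le v(x)\le1\{x\le t+2\rho\}+\epsilon .$$

Apply Lemma 1 with $G=G_B$, noting that $\kappa_B\le C\sqrt\ell$ and $(s_BT+2)^2/2\le\ell/16+4$. This yields

$$u_B(t)\le G_B(-\infty,t+2\rho]+C\sum_{j\in B}\theta_j+C\sqrt\ell\,k^{5/9+1/16}.$$

Summed over the blocks, the last two terms are at most $Ck$.

On $J_3$ we have $a_j>\sqrt\ell/10$, so

$$P(\sigma_j|Z|>\rho)\le e^{-312a_j^2}\le e^{-11a_j^2}\le\theta_j.$$

Hence $p_i(\rho)\le k$ and $R_i(\rho)\le Ck$. On $\mathcal E$,

$$u_i^*(t)\le\#\{j>i:x_j\le t+2\rho\}+2R_i(\rho).$$

Adding the three contributions proves the bound for $\overline F$. For $\underline F$, shift $v$ to the left by $2\rho$ and argue in the same way.

**Part (b).** First let $k\ge k_0$, where $k_0$ is a large absolute constant, and put $\rho=r/1000$. By translation, take $t=-\rho$. We construct priors $\mu_j,\nu_j$ for $x_j$, supported on $\{|x|\ge\rho\}$, and write $\epsilon_j=\nu_j(-\infty,0]-\mu_j(-\infty,0]$.

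*Indices with $a_j>3\sqrt\ell$.* Here $\theta_j\le e^{-12\ell}$. Let $\mu_j=\delta_\rho$ and $\nu_j=(1-\theta_j)\delta_\rho+\theta_j\delta_{-\rho}$, so that $\epsilon_j=\theta_j$. The $\chi^2$ divergence between the two laws of $Y_j$ is

$$\theta_j^2\big(e^{4\rho^2/\sigma_j^2}-1\big)\le\theta_j^{3/2}.$$

These divergences sum to at most $ke^{-6\ell}$.

*Indices with $a_j\le3\sqrt\ell$.* We match moments, as in Cai and Low (2011). Put $d=\lceil20\ell\rceil\le21\ell$ and $a=\rho/(\sigma_j\sqrt\ell)\le0.003$. Let $E$ be the error of best uniform approximation of $\operatorname{sgn}x$ on $\{a\le|x|\le1\}$ by polynomials of degree at most $d$. Eremenko and Yuditskii (2007) found its sharp asymptotics, but an elementary bound suffices here.

We have $E\le1$, and a best approximant $q$ may be taken odd. Then $1-q^2$ is a polynomial of degree at most $d$ in $x^2$. It is bounded by $3E$ for $x^2\in[a^2,1]$ and equals one at zero. The extremal growth property of Chebyshev polynomials gives

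$$E\ge\frac13\Big(\frac{1-a}{1+a}\Big)^d\ge\frac13e^{-3ad}\ge\frac13e^{-0.063\,a_j\sqrt\ell}\ge\frac13\max\{\theta_j,(1+k)^{-1/5}\}.$$

By the Hahn–Banach theorem there is a signed measure on $\{a\le|x|\le1\}$ of total variation one that annihilates these polynomials and integrates $\operatorname{sgn}$ to $E$. Double its positive and negative parts and dilate them by $\sigma_j\sqrt\ell$. This gives probability measures $\mu_j,\nu_j$ with the same first $d$ moments and with $\epsilon_j=E$.

Let $g_\mu,g_\nu$ be the two densities of $Y_j/\sigma_j$. The Hermite expansion of $\varphi_1(y-x)/\varphi_1(y)$ gives

$$\Big(\int|g_\mu-g_\nu|\Big)^2\le\int\frac{(g_\mu-g_\nu)^2}{\varphi_1}\le4\sum_{m>d}\frac{\ell^m}{m!}\le Ce^{-39\ell}.$$

Use this pair for all indices of the second kind if there are at most $\lceil k^{3/2}\rceil$ of them. Otherwise use it for exactly $\lceil k^{3/2}\rceil$ of them and put $\mu_j=\nu_j=\delta_\rho$ for the rest. In either case $\sum_j\epsilon_j\ge k/3$.

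*Conclusion.* Under the product priors $\mu$ and $\nu$, the count $N=nF_{\mathbf x}(-\rho)=nF_{\mathbf x}(0)$ has means with $m_\nu\ge m_\mu+k/3$. Its variances are at most $k+\lceil k^{3/2}\rceil$. The total variation distance between the two laws of the data tends to zero as $k\to\infty$, uniformly in $n$ and the variances.

Validity and Chebyshev's inequality show that $nU\ge m_\nu-k/12$ with probability at least $3/4-o(1)$ under $\nu$. The same therefore holds under $\mu$. Under $\mu$ we also have $N\le m_\mu+k/12$ with probability $1-o(1)$. For $k_0$ large, $nU\ge N+k/6$ thus has probability at least $1/2$ under $\mu$, and hence under some $\mathbf x$.

It remains to treat $1\le k<k_0$. Choose $A\ge2\{\log(1+k_0)\}^{1/2}$ with $e^{A^2/2}>k_0$.

If $a_1\le A$, let $\rho=r/(10A)$, take $t=-\rho$, and compare $\mathbf x=(\rho,\dots,\rho)$ with $(-\rho,\rho,\dots,\rho)$. The two laws are within $0.08$ in total variation. So $nU\ge1\ge k/k_0$ with $P_{\mathbf x}$-probability above $1/2$, while $F_{\mathbf x}(0)=0$.

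If all $a_j>A$, then $K(r/2)>k_0$. Otherwise (4) would give

$$k_0\ge K(r/2)\ge\sum_je^{-a_j^2/2}\ge e^{A^2/2}\sum_j\theta_j>k_0.$$

The case already proved then applies at $r/2$. For lower bounds, exchange the roles of the two priors and take $t=0$. ∎

### Proof of Theorem 3

In this proof, constants may depend on the distribution of $(X,\sigma)$ and on the fixed numbers $\eta\in(0,1)$ and $W$.

**Part (a).** We use Beurling's extremal function (Vaaler, 1985). After rescaling, it provides a bounded entire function $v\ge1_{(-\infty,0]}$ such that $v'$ is integrable, the Fourier transform of $v'$ is supported in $[-1,1]$, and

$$\int\big(v-1_{(-\infty,0]}\big)=\pi .$$

Divide $[\sigma_-,\sigma_+]$ into finitely many intervals whose endpoints have ratio at most $1+\eta$. Consider one of them, $A$, with $Q(A)>0$ and right endpoint $s$. The set $B=\{j:\sigma_j\in A\}$ is a block, and its size tends to infinity. By the proof of Proposition 1, applied conditionally on the $X_j$ and $\sigma_j$, we have $G_B\in\mathcal G_B$ with probability tending to one.

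On that event, apply Lemma 1 to $v\{T(\cdot-t)\}$ with $T=(1-\eta)\sqrt\Lambda/s$. It gives

$$u_B(t)\le\sum_{j\in B}v\{T(X_j-t)\}+n^{1/2+(1-\eta)^2/2+o(1)}.$$

The last term is $o(n/\sqrt\Lambda)$. By Condition 1 and dominated convergence,

$$\frac1n\sum_{j\in B}\big[v\{T(X_j-t)\}-1\{X_j\le t\}\big]=\frac\pi T\Big\{\int_Ap(t\mid s')\,dQ(s')+o(1)\Big\}+O_P(n^{-1/2}).$$

Summing over the intervals gives

$$\sqrt\Lambda\,\{\overline F(t)-F_{\mathbf X}(t)\}\le\frac{1+\eta}{1-\eta}\,\omega(t)+o_P(1).$$

Now take $\eta$ small. For $\underline F$, use the minorant $1-v(-x)$.

**Part (b).** Take $t=0$; a translation preserves Condition 2. For each $s$, put

$$\tau^2=\frac{s^2W^2}{s^2+W^2},\qquad T=\frac{(1+\eta)\sqrt\Lambda}{(1-\eta)\tau},\qquad h=\frac{2\pi}T,$$

and

$$\psi(x)=(1-\eta)\,p(0\mid s)\Big\{\frac{\sin(\eta Tx/2)}{\eta Tx/2}\Big\}^2e^{-x^2/(2W^2)} .$$

For large $n$ we have $\psi\le p(\cdot\mid s)$ for all $s$. In a fixed small neighbourhood of zero this follows from Condition 1 and $\inf_sp(0\mid s)>0$. Outside it, the squared factor tends to zero uniformly and Condition 2 applies.

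We move this part of the density onto a lattice. Define

$$\Delta=h\sum_{l\in\mathbb Z}\psi(lh)\,\delta_{lh}-\psi(x)\,dx,$$

so that $p(x\mid s)dx+\Delta$ is a positive measure. By Poisson summation,

$$(\Delta*\varphi_s)(y)=\sum_{m\ne0}\int\psi(x)\,e^{imTx}\varphi_s(y-x)\,dx .$$

The squared factor in $\psi$ is the characteristic function of a distribution on $[-\eta T,\eta T]$. Also, $e^{-x^2/(2W^2)}\varphi_s(y-x)$ is a normal density in $x$ of variance $\tau^2$, multiplied by a factor that is at most $\gamma(y)=e^{-y^2/\{2(W^2+s^2)\}}$. Hence

$$|(\Delta*\varphi_s)(y)|\le C\gamma(y)\sum_{m\ge1}e^{-\tau^2(m-\eta)^2T^2/2}\le C\gamma(y)\,n^{-(1+\eta)^2/2}. \tag{8}$$

By Condition 2, the true conditional density of $Y$ is at least $c\gamma(y)$. So (8) shows that the perturbation has squared Hellinger size $O(n^{-(1+\eta)^2})$ and that $|\Delta(\mathbb R)|=O(n^{-(1+\eta)^2/2})$, uniformly in $s$.

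Normalize $p(x\mid s)dx+\Delta$ and take it as an alternative conditional law of $X$. The two laws of the $n$ pairs $(Y_j,\sigma_j)$ then have total variation distance tending to zero.

The measure $\Delta$ is symmetric, so

$$\Delta(-\infty,0]=\tfrac12\{h\psi(0)+\Delta(\mathbb R)\}.$$

Under the alternative, $P(X\le0)$ is therefore larger by

$$\frac{\pi(1-\eta)^2}{(1+\eta)\sqrt\Lambda}\int\tau\,p(0\mid s)\,dQ(s)+o(n^{-1/2}). \tag{9}$$

Under the alternative, validity gives $U_n\ge F_{\mathbf X}(0)$ with probability at least $1-\alpha$. Under either law, $F_{\mathbf X}(0)$ is within $O_P(n^{-1/2})$ of its mean. Transferring the event to the true law, we find that $U_n-F_{\mathbf X}(0)$ is at least (9) minus $o(\Lambda^{-1/2})$, with probability at least $1-\alpha-o(1)$. As $\eta\to0$ and $W\to\infty$, the coefficient of $\Lambda^{-1/2}$ in (9) tends to $\omega(0)$.

For lower bounds, translate $\Delta$ to the right by $1/n$. Its central atom is then excluded from $(-\infty,0]$, and the leading term in (9) changes sign. ∎

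### Proof of Proposition 2

For the lower bound, use the construction in the proof of Theorem 3(b) with $s=\sigma_-$ for every unit. The alternative keeps $X$ independent of $\sigma$. Adding further normal noise cannot increase the Hellinger distance, so the same argument applies, with constant $\pi f(t)\sigma_-$.

For the upper bound, let $B=\{j:\sigma_j\le(1+\eta)\sigma_-\}$ and use

$$\frac{u_B(t)}{|B|}+\Big\{\frac{\log(2/\alpha)}{2|B|}\Big\}^{1/2},$$

or the value one if $B$ is empty. This bound has level $1-\alpha$ by the proof of Proposition 1 and Hoeffding's inequality. Since $|B|/n$ converges to a positive number, the proof of Theorem 3(a) bounds its excess over $F(t)$ by

$$\Big\{\frac{1+\eta}{1-\eta}\,\pi f(t)\sigma_-+o_P(1)\Big\}\Big/\sqrt\Lambda .$$

Taking $\eta$ small completes the proof. ∎
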